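\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\weak}{\rightharpoonup}
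\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A fully frugal primal-dual splitting with minimal lifting\\ over arbitrary rooted trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xue and Zhang recently constructed a frugal primal-dual splitting with minimal lifting on every rooted tree, for inclusions with cocoercive terms, linear compositions and parallel sums. Like its predecessors, it spends three linear-operator applications per composite term and iteration. We reduce this to two, one of the operator and one of its adjoint, with no extra memory. The new scheme runs on any tree and needs two parallel rounds of primal resolvents, whatever the depth. It converges when the uncomposed set-valued operators are angle-bounded, in particular when they are subdifferentials. In the latter case, at equal relaxation parameters, its condition on the metrics is weaker than that of Xue and Zhang, and the condition is also necessary in the absence of forward terms. For convex minimization we obtain an $O(1/k)$ ergodic gap rate with all three kinds of terms present. We also prove that for arbitrary maximally monotone operators no stationary splitting achieves this cost with minimal lifting. Thus, with $n\ge2$ uncomposed operators, the least number of stored primal vectors at this cost is $n-1$ for convex minimization and $n$ for monotone inclusions.
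\end{abstract}

\section{Introduction}
\subsection{Frugality, lifting and the linear operators}
Let $\cH,\cK_1,\ldots,\cK_m$ be real Hilbert spaces and let $n\ge2$. We study the problem
\begin{equation}\label{p}
\text{find } u\in\cH \text{ such that}\quad
a\in\sum_{i=0}^{n-1}A_iu+\sum_{j=1}^mL_j^*(B_j\,\square\,D_j)(L_ju-b_j)+\sum_{l=1}^pC_lu .
\end{equation}
The operators $A_i$ and $B_j$ are maximally monotone, $L_j:\cH\to\cK_j$ is bounded and linear, and $C_l$ is $\beta_l$-cocoercive. In the parallel sum $B_j\,\square\,D_j=(B_j^{-1}+D_j^{-1})^{-1}$, the operator $D_j$ is maximally and $\nu_j$-strongly monotone, so $D_j^{-1}$ is $\nu_j$-cocoercive. We allow $D_j^{-1}=0$, with $\nu_j=\infty$.

Ryu \cite{ryu} called a splitting \emph{frugal} if it evaluates every resolvent once per iteration, and measured its memory by its \emph{lifting}, the number of vectors passed from one iteration to the next. For $m=p=0$, Malitsky and Tam \cite{mt} showed that the minimal lifting is $n-1$. Graph-based schemes and cocoercive terms were treated in \cite{bcn,mbg,acgn,dtt}. For composite problems, a method has $(d,m)$-fold lifting if its state lies in $\cH^d\times\prod_j\cK_j$. Arag\'on-Artacho, Bo\c{t} and Torregrosa-Bel\'en \cite{abt} proved that $d\ge n-1$ and attained this bound. Dao, Phan, Tam and Truong \cite{dptt} gave a matrix-parametrized family that includes forward terms; see \cite{adt} for semimonotone operators. Xue and Zhang \cite{xz} reached the full problem \eqref{p}. Their main theorem gives, on every rooted tree, a frugal splitting with $(n-1,m)$-fold lifting whose state converges weakly to a fixed point.

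Frugality in this sense does not count the applications of $L_j$ and $L_j^*$, although these can be the most expensive operations. The methods of \cite{abt,dptt} apply $L_j$ twice and $L_j^*$ once. The method of \cite{xz} applies $L_j$ once and $L_j^*$ twice, the second time in a correction carried out by a child node. One can avoid the repetition by caching a vector, but then the lifting is no longer minimal. The Condat--V\~u method \cite{condat,vu}, with $A_1,\ldots,A_{n-1}$ treated as dual blocks, applies $L_j$ and $L_j^*$ once each, but has $(n,m)$-fold lifting.

We call a splitting \emph{fully frugal} if it calls each resolvent, each forward operator, each $L_j$ and each $L_j^*$ once per iteration. The question of this paper is whether full frugality and minimal lifting can hold together. Table~\ref{tab} summarizes the answer.

\begin{table}[ht]
\centering\small
\caption{Memory and linear-operator cost of primal-dual splittings.}\label{tab}
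\medskip
\begin{tabular}{|l||c|c|l|}
\hline
scheme & lifting & calls of $L_j$, $L_j^*$ & operators $A_i$\\
\hline\hline
Condat--V\~u \cite{condat,vu} & $(n,m)$ & $1,\ 1$ & maximally monotone\\
\cite{abt}, \cite{dptt} & $(n-1,m)$ & $2,\ 1$ & maximally monotone\\
Xue--Zhang \cite{xz} & $(n-1,m)$ & $1,\ 2$ & maximally monotone\\
\hline
scheme \eqref{proto} (Theorem \ref{t_conv}) & $(n-1,m)$ & $1,\ 1$ & angle-bounded, e.g.\ $\partial f_i$\\
none exists (Theorem \ref{t_imp}) & $(n-1,m)$ & $1,\ 1$ & maximally monotone\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item On every rooted tree we construct a fully frugal splitting for \eqref{p} with $(n-1,m)$-fold lifting. It has no correction step. If the $A_i$ are angle-bounded, then the state and all primal iterates converge weakly (Theorem~\ref{t_conv}). No additional assumption is made on $B_j$, $D_j$ or $C_l$. We know of no earlier fully frugal method with this lifting, even for minimizing $f_0+f_1+g\circ L$.
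\item For subdifferentials, our condition on the metrics follows from that of \cite{xz} at the same relaxation parameters (Remark~\ref{r_comp}). Without forward terms it is necessary and sufficient in finite dimensions (Proposition~\ref{p_sharp}).
\item Some restriction on the $A_i$ is unavoidable: no fully frugal splitting with $(n-1,m)$-fold lifting solves all monotone instances, however small the $L_j$ are (Theorem~\ref{t_imp}). This determines the minimal lifting of fully frugal methods in both settings (Corollary~\ref{c_lift}).
\item For convex minimization the scheme has an $O(1/k)$ ergodic gap rate for all $m$ and $p$ (Proposition~\ref{p_gap}). For the scheme of \cite{xz}, such a rate is proved there when $m=p=0$.
\end{itemize}
The convergence theorem does not contain that of \cite{xz}. Besides angle-boundedness, it uses one primal relaxation parameter $\theta\le2-4/\sqrt7\approx0.488$ and no dual relaxation. Its $o(1/k)$ bound on the squared residual concerns the best iterate, whereas the bound in \cite{xz} concerns the last one.

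Several ingredients come from earlier work. The edge variables, the metrics and the distribution of the operators over a tree follow \cite{xz}. The forward steps are those of Davis--Yin \cite{dy} and V\~u \cite{vu}. Updating a network one colour class at a time is familiar from distributed ADMM \cite{mota}. For $n=2$ and $A_0=0$, without forward terms, the scheme becomes the golden ratio primal-dual algorithm of Chang and Yang \cite{cy}, which has only one uncomposed operator. The idea of comparing two consecutive iterates with a solution is used there and by Malitsky \cite{mal}; it is related to the multipliers of \cite{lrp}. Nilsson, {\AA}kerman and Giselsson \cite{nag} showed, for two operators without compositions, that subdifferentials admit more convergent splittings than general monotone operators.

\subsection{Notations and assumptions}
Our reference for monotone operators is \cite{bc}. For a bounded self-adjoint operator $M$, the notation $M\succ0$ means $M\succeq\varepsilon I$ for some $\varepsilon>0$. We put $\ip{x}{y}_M=\ip{x}{My}$ and $\|x\|_M^2=\ip{x}{Mx}$. The vector of ones in $\R^n$ is $\one$, and $\mathcal N_U$ is the normal cone of $U$.

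Replacing $A_0$ by $A_0-a$ and $B_j$ by $B_j(\cdot-b_j)$, we take $a=0$ and $b_j=0$ from now on. The following notion is classical \cite{bb}.

\begin{definition}
Let $\omega\ge1$. A monotone operator $A$ is \emph{$\omega$-angle-bounded} if all $(x_1,a_1)$, $(x_2,a_2)$, $(x_3,a_3)\in\gra A$ satisfy
\begin{equation}\label{angle}
\ip{a_1-a_3}{x_3-x_2}\le\omega\,\ip{a_1-a_2}{x_1-x_2}.
\end{equation}
\end{definition}

\begin{fact}\label{f_angle}
The subdifferential of a proper convex function is $1$-angle-bounded. A $\mu$-strongly monotone, $\ell$-Lipschitz operator is $\omega$-angle-bounded with $\omega=\max\{1,\ell^2/(4\mu^2)\}$.
\end{fact}
\begin{proof}
For $\omega=1$, \eqref{angle} reads $\ip{a_1}{x_1-x_3}+\ip{a_2}{x_2-x_1}+\ip{a_3}{x_3-x_2}\ge0$, a sum of three subgradient inequalities. In the second case the left side of \eqref{angle} is at most $-\mu\|x_1-x_3\|^2+\ell\|x_1-x_3\|\|x_1-x_2\|\le\frac{\ell^2}{4\mu}\|x_1-x_2\|^2$.
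\end{proof}

\section{Algorithmic prototype}
\subsection{Underlying tree-structured graph}
Take any tree on the nodes $0,\ldots,n-1$, rooted at $0$. Call a node \emph{even} or \emph{odd} according to its depth. Each of the $n-1$ edges $e$ has an even endpoint $e^-$ and an odd endpoint $e^+$. We write $e\ni i$ if $i$ is an endpoint of $e$.

Node $i$ holds $A_i$. Distribute the indices $l$ arbitrarily among sets $\cP_e$, one for each edge, and put
\[
C_e=\sum_{l\in\cP_e}C_l,\qquad \beta_e^{-1}=\sum_{l\in\cP_e}\beta_l^{-1}.
\]
Then $C_e$ is $\beta_e$-cocoercive \cite[Proposition 4.12]{bc}; if $\cP_e=\varnothing$, then $C_e=0$ and $\beta_e^{-1}=0$. Assign each index $j$ to an arbitrary odd node $i(j)$, and let $\cJ_i=\{j:i(j)=i\}$. Odd leaves may carry dual variables. Finally, each edge has a bounded self-adjoint metric $M_e\succ0$ on $\cH$, and each $j$ has one, $N_j\succ0$, on $\cK_j$.

\subsection{Splitting strategy}
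Let $\cK=\prod_j\cK_j$. On $\cH^n\times\cH^{n-1}\times\cK$, define $\cA(u,w,s)$ by its components
\begin{equation}\label{A}
\begin{aligned}
&A_iu_i-\textstyle\sum_{e\ni i}w_e &&(i\text{ even}),\\
&A_iu_i+\textstyle\sum_{e\ni i}(w_e+C_eu_i)+\sum_{j\in\cJ_i}L_j^*s_j &&(i\text{ odd}),\\
&u_{e^-}-u_{e^+} &&(e\text{ an edge}),\\
&B_j^{-1}s_j+D_j^{-1}s_j-L_ju_{i(j)} &&(1\le j\le m).
\end{aligned}
\end{equation}

\begin{lemma}\label{l_A}
The operator $\cA$ is maximally monotone. At each zero of $\cA$ the $u_i$ coincide and solve \eqref{p}. Every solution of \eqref{p} arises in this way.
\end{lemma}
\begin{proof}
$\cA$ is the sum of a product of maximally monotone operators, a Lipschitz monotone map and a bounded skew map. Hence it is maximally monotone \cite[Corollary 25.5]{bc}. At a zero the $u_i$ have a common value $u$, because the tree is connected. The last line gives $s_j\in(B_j\,\square\,D_j)L_ju$, and the $w_e$ cancel when the node inclusions are added.

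Conversely, let $a_i\in A_iu$ and $s_j\in(B_j\,\square\,D_j)L_ju$ satisfy $\sum_ia_i+\sum_jL_j^*s_j+\sum_lC_lu=0$. The first two lines of \eqref{A} then prescribe the divergence of a flow $w$, and the prescribed values add up to zero. Such a flow is found by eliminating leaves one at a time.
\end{proof}

Given $\theta>0$ and $(z^0,s^0)\in\cH^{n-1}\times\cK$, our scheme is
\begin{equation}\label{proto}
\left\lfloor
\begin{aligned}
&0\in A_iu_i^k+\sum_{e\ni i}M_e(u_i^k-z_e^k) &&(i\text{ even}),\\
&0\in A_iu_i^k+\sum_{e\ni i}\Big(M_e(u_i^k+z_e^k-2u_{e^-}^k)+C_eu_{e^-}^k\Big)+\sum_{j\in\cJ_i}L_j^*s_j^k &&(i\text{ odd}),\\
&0\in B_j^{-1}s_j^{k+1}+N_j(s_j^{k+1}-s_j^k)+D_j^{-1}s_j^k-L_ju_{i(j)}^k &&(1\le j\le m),\\
&z_e^{k+1}=z_e^k+\theta\,(u_{e^+}^k-u_{e^-}^k) &&(e\text{ an edge}).
\end{aligned}\right.
\end{equation}
If $A$ is maximally monotone and $S\succ0$, then $(A+S)^{-1}$ is everywhere defined, single-valued and Lipschitz. So each line has a unique solution, which is a Lipschitz function of $(z^k,s^k)$. The updates within one line are independent of each other and can run in parallel.

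\begin{assumption}\label{as}
Every $A_i$ is $\omega$-angle-bounded, $0<\theta\le2-4/\sqrt7$, the operators
\[
\hM_e=(2-\theta)M_e-\frac1{2\beta_e}I,\qquad \hN_j=N_j-\frac1{2\nu_j}I
\]
satisfy $\hM_e\succ0$ and $\hN_j\succ0$, and
\begin{equation}\label{cond}
\sum_{e\ni i}\hM_e\succ\frac{4\omega-1}{3}\sum_{j\in\cJ_i}L_j^*\hN_j^{-1}L_j\qquad\text{for every odd node } i.
\end{equation}
\end{assumption}

\begin{remark}\label{r_comp}
Large multiples of the identity always satisfy the conditions on the metrics. In \cite{xz}, each $j$ belongs to an edge, the one joining the node that loads $s_j$ to the child that corrects it. Let $\cJ_e$ be the set of indices belonging to $e$. With primal relaxation $\theta$ and dual relaxation $1$, the hypothesis of \cite{xz} is that, for some $\tau_j>0$,
\[
\hM_e\succ2\sum_{j\in\cJ_e}\tau_jI,\qquad \hN_j\succ\frac{\|L_j\|^2}{2\tau_j}I .
\]
The second inequality gives $L_j^*\hN_j^{-1}L_j\preceq2\tau_jI$. Put $i(j)=e^+$ for $j\in\cJ_e$ and sum over $e\ni i$. This yields \eqref{cond} with $\omega=1$.
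\end{remark}

\section{Fixed-point fully frugal splitting operator}
\subsection{Fixed point encoding}
Write \eqref{proto} as $(z^{k+1},s^{k+1})=\cT(z^k,s^k)$, and regard $u_0^k$ as the output of the step.

\begin{proposition}\label{p_enc}
The operator $\cT$ is fully frugal and has $(n-1,m)$-fold lifting. The formula $z_e=u_{e^-}+M_e^{-1}w_e$ defines a bijection $(u,w,s)\mapsto(z,s)$ from $\zer\cA$ onto $\Fix\cT$, and $u$ is the primal vector computed by \eqref{proto} at $(z,s)$. Hence the outputs at fixed points are exactly the solutions of \eqref{p}.
\end{proposition}
\begin{proof}
The first claim is read off from \eqref{proto}. At a fixed point the last line gives $u_{e^+}=u_{e^-}$. With $w_e=M_e(z_e-u_{e^-})$, the other lines then say that $0\in\cA(u,w,s)$. Conversely, a zero of $\cA$ satisfies all lines of \eqref{proto} with unchanged state, and these lines have unique solutions. The last claim follows from Lemma~\ref{l_A}.
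\end{proof}

\subsection{Lower bounds on the lifting}
We use the model of \cite{ryu,mt,abt} and count the linear operators as well. Fix $n\ge2$, $m\ge1$ and $\ell>0$. An \emph{instance} is a problem \eqref{p} in finite-dimensional spaces with $p=0$, $D_j^{-1}=0$ and $\|L_j\|\le\ell$.

\begin{definition}\label{d_model}
A \emph{fully frugal splitting with $(d,m)$-fold lifting} is a finite list of instructions that maps a state $(z,s)\in\cH^d\times\cK$ to a new state $(z^+,s^+)$ and an output $\hat u\in\cH$. An instruction either forms a real linear combination of available vectors from one of the spaces $\cH,\cK_1,\ldots,\cK_m$, or calls a resolvent of $A_i$, a resolvent of $B_j$, the operator $L_j$ or the operator $L_j^*$. Each of these calls occurs once. The coefficients and the positive resolvent parameters are the same for all instances.

The splitting \emph{solves} a class of instances if, for each instance in the class, the output at every fixed point is a solution, and the iteration converges from every initial state whenever a solution exists.
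\end{definition}

A resolvent of $B_j^{-1}$ costs one resolvent of $B_j$, so \eqref{proto} with scalar metrics is of this form. For lower bounds we may take $\cK_j=\{0\}$ for $j\ge2$, and so assume $m=1$. We drop the index $j$.

The following symbols are local to this subsection and Appendices~\ref{a_nf} and \ref{a_imp}. In one run of the instructions, the resolvent calls produce pairs $(x_i,a_i)\in\gra A_i$ and $(v,\sigma)\in\gra B$. Let $q$ be the argument of $L$, let $y$ be the argument of $L^*$, and put $\rho=Lq-v$. Real matrices act blockwise on tuples of vectors.

\begin{lemma}\label{l_nf}
Suppose a fully frugal splitting with $(d,1)$-fold lifting solves all instances in which the $A_i$ and $B$ are subdifferentials. Then $d\ge n-1$, and every fixed point, for any instance, satisfies
\begin{equation}\label{kkt}
x_0=\cdots=x_{n-1}=\hat u,\qquad v=L\hat u,\qquad \sum_ia_i+L^*\sigma=0 .
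\end{equation}
If $d=n-1$, then, after rescaling $q$ and $y$ by nonzero constants, every run satisfies
\begin{gather}
Zz=a+Px+\iota\,L^*y,\qquad Z(z^+-z)=-Wx,\qquad q=\pi^\top x,\label{nf1}\\
y=\sigma+\alpha\rho,\qquad s^+=s+\zeta\rho,\qquad s=\gamma_1\sigma+\gamma_2v+\gamma_3\rho .\label{nf2}
\end{gather}
The coefficients are real and independent of the instance, and:
\begin{itemize}
\item[\rm(i)] $Z$ maps $\R^{n-1}$ bijectively onto $\one^\perp$, $\ker W=\R\one$ and $\ran W=\one^\perp$;
\item[\rm(ii)] $\one^\top P\one=0$, $\one^\top\iota=\one^\top\pi=1$ and $\zeta\ne0$;
\item[\rm(iii)] if $\pi=\iota$, then $\gamma_2\ne\alpha\gamma_1$.
\end{itemize}
\end{lemma}

The vector $\pi\in\R^n$ records where $L$ reads the primal variables, and $\iota\in\R^n$ records where $L^*$ acts on them. Convergence for skew operators turns out to require both $\pi=\iota$ and $\gamma_2=\alpha\gamma_1$. Part (iii) says that no ordering of the calls allows both. This gives the following theorem; the two proofs are in Appendices~\ref{a_nf} and \ref{a_imp}.

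\begin{theorem}\label{t_imp}
Let $n\ge2$, $m\ge1$ and $\ell>0$. If a fully frugal splitting with $(n-1,m)$-fold lifting solves all subdifferential instances, then it has an exponentially growing orbit on a solvable linear monotone instance with $\dim\cH\le2n$ and $\dim\cK=2$. In particular, no such splitting solves all instances.
\end{theorem}

\section{Convergence analysis}
The analysis rests on a Lyapunov function built from \eqref{angle}, applied to two consecutive iterates and a solution. Until the end of the proof of Theorem~\ref{t_conv}, Assumption~\ref{as} holds and \eqref{p} has a solution.

\subsection{Basic ingredients}\label{s_basic}
Fix a point of $\Fix\cT$ and subtract from each line of \eqref{proto} the same line at this point. The differences obey \eqref{proto} for operators with translated graphs, and translation preserves all our hypotheses. We may therefore assume in this subsection that the fixed point and its primal vector are zero, with
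\[
0\in A_i0,\qquad 0\in B_j^{-1}0,\qquad C_e0=0,\qquad D_j^{-1}0=0 .
\]

Let $M,\hM,N,\hN$ be the block-diagonal operators with the corresponding blocks, and let $\Lambda=\diag(\beta_e^{-1}I)$. For each $j$ choose an edge $e(j)\ni i(j)$, and define $L:\cH^{n-1}\to\cK$ by $(Ly)_j=L_jy_{e(j)}$. Put $\|c\|_\beta^2=\sum_{e:\,\cP_e\ne\varnothing}\beta_e\|c_e\|^2$.

We omit the index $k$. A prime denotes the value at $k+1$, and $\Delta\xi=\xi'-\xi$ for every quantity $\xi$. Define
\begin{gather*}
x=(u_{e^-})_e,\qquad y=(u_{e^+})_e,\qquad r=y-x,\qquad v=z-x,\qquad c=(C_ex_e)_e,\\
\sigma=\Delta s,\qquad q=M(v+r)+c+L^*s,\qquad t=1-\tfrac\theta2,\qquad \mu=\omega-\tfrac12 .
\end{gather*}
Thus $\Delta z=\theta r$ and $\Delta v=\theta r-\Delta x$.

\begin{lemma}\label{l_basic}
For every $k\ge0$,
\begin{align}
&\ip{v}{x}_M\ge0,\qquad \ip{\Delta v}{\Delta x}_M\ge0,\qquad \ip{v'}{x}_M+\omega\ip{\Delta v}{\Delta x}_M\ge0,\label{even}\\
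&\ip{q}{y}\le0,\qquad \ip{q'}{y}+\omega\ip{\Delta q}{\Delta y}\le0,\label{odd}\\
&\ip{c}{x}\ge\|c\|_\beta^2,\qquad \ip{\Delta c}{\Delta x}\ge\|\Delta c\|_\beta^2,\label{coco}\\
&2\ip{s'}{Ly}\ge\Delta\big(\|s\|_N^2\big)+\|\sigma\|_{\hN}^2,\qquad
2\ip{\sigma'}{L\Delta y}\ge\Delta\big(\|\sigma\|_N^2\big)+\|\Delta\sigma\|_{\hN}^2.\label{dual}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{proto}, $\sum_{e\ni i}M_ev_e\in A_iu_i$ at even nodes and $-\sum_{e\ni i}q_e\in A_iu_i$ at odd nodes. Use monotonicity, and use \eqref{angle} with the three points taken at step $k+1$, at step $k$ and at the origin. Each edge has one endpoint of each parity, so summing over even nodes gives \eqref{even} and summing over odd nodes gives \eqref{odd}. Inequalities \eqref{coco} express cocoercivity.

Monotonicity of the $B_j^{-1}$ gives $\ip{s'}{Ly}\ge\ip{s'}{\sigma}_N+\sum_j\ip{s_j+\sigma_j}{D_j^{-1}s_j}$. Here $2\ip{s'}{\sigma}_N=\Delta(\|s\|_N^2)+\|\sigma\|_N^2$, and
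\[
\ip{s_j+\sigma_j}{D_j^{-1}s_j}\ge\nu_j\|D_j^{-1}s_j\|^2+\ip{\sigma_j}{D_j^{-1}s_j}\ge-\frac{\|\sigma_j\|^2}{4\nu_j}
\]
(the term vanishes if $\nu_j=\infty$). This proves the first part of \eqref{dual}. The same argument for the difference of two consecutive steps proves the second.
\end{proof}

Choose $\eta\in(0,1)$ so that \eqref{cond} still holds when its left side is multiplied by $1-\eta$. We divide the metric into three parts:
\[
M=R_0+R_1+R_2,\qquad R_0=\frac{\eta}{2t}\hM\succ0,\qquad R_1=\frac1{4t}\Lambda,\qquad R_2=\frac{1-\eta}{2t}\hM .
\]
The components of $y$ agree on edges that share an odd node. Hence \eqref{cond} gives
\begin{equation}\label{Lbound}
(4\omega-1)\|L\xi\|_{\hN^{-1}}^2\le6t\|\xi\|_{R_2}^2\qquad\text{for }\xi\in\{y,\Delta y\}.
\end{equation}
The part $R_1$ will absorb the cocoercive terms and $R_2$ the dual terms. This reduces to a statement about three real quadratic forms:
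\begin{gather*}
Q_0(\rho,\delta,\alpha)=(2-t)\rho^2+\tfrac{3t}4\delta^2+\tfrac{3t}\theta\alpha^2-(2+3t)\rho\alpha+\tfrac{3t}2\delta\alpha,\\
Q_1=Q_0-t\big(\rho+\tfrac\delta2-\alpha\big)^2,\qquad Q_2=Q_0-\tfrac{3t}4(\alpha+\delta)^2 .
\end{gather*}

\begin{lemma}\label{l_forms}
Put $\lambda_0=\frac{\theta(2+3t)}8$, $\lambda_1=\frac{5\theta(2+t)}{8(3-\theta)}-\frac t2$ and $\lambda_2=0$. Then $Q_i-2\lambda_i\rho\delta$ is positive definite for $i=0$ and positive semidefinite for $i=1,2$. Moreover, $\frac\theta4+\lambda_1\ge\theta-\frac12$.
\end{lemma}
\begin{proof}
For $a_3>0$, the form $a_1\rho^2+a_2\delta^2+a_3\alpha^2-b_1\rho\alpha+b_2\delta\alpha$ equals
\[
a_3\Big(\alpha-\frac{b_1\rho-b_2\delta}{2a_3}\Big)^2+\frac{4a_1a_3-b_1^2}{4a_3}\rho^2+\frac{4a_2a_3-b_2^2}{4a_3}\delta^2+\frac{b_1b_2}{2a_3}\rho\delta .
\]
We apply this with the following coefficients.
\[
\begin{array}{l|ccccc}
 &a_1&a_2&a_3&b_1&b_2\\ \hline
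Q_0&2-t&3t/4&3t/\theta&2+3t&3t/2\\
Q_1+t\rho\delta&\theta&t/2&t(3/\theta-1)&2+t&5t/2\\
Q_2&2-t&0&3t(1/\theta-1/4)&2+3t&0
\end{array}
\]
The resulting coefficients of $\rho\delta$ give the stated $\lambda_i$. It remains to check signs.

In the last row, $\theta(4a_1a_3-b_1^2)=12-28\theta+12\theta^2-\frac32\theta^3$. This polynomial decreases on $[0,\frac12]$ and equals $\frac{13}{16}$ at $\frac12$, so it is positive. The first row has the same $a_1,b_1$ and a larger $a_3$, and there $4a_2a_3-b_2^2=9t^2(\frac1\theta-\frac14)>0$. In the middle row, $4a_2a_3-b_2^2=t^2(\frac6\theta-\frac{33}4)>0$ and $4a_1a_3-b_1^2=7t^2-4$. The latter is nonnegative because $\theta\le2-4/\sqrt7$.

Finally, $2+t\ge3-\theta$, so $\frac\theta4+\lambda_1\ge\frac{9\theta}8-\frac12$.
\end{proof}

Put $\Xi=\frac{(2\omega-1)\theta}4M+\lambda_0R_0+\lambda_1R_1$. The Lyapunov function is
\begin{equation}\label{V}
V=\frac1{2\theta}\|z\|_M^2+\frac12\|s\|_N^2+\ip{x}{r}_M+\ip{r}{\Xi r}+\frac\mu2\|\sigma\|_N^2-\|c\|_\beta^2-\ip{c}{r}.
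\end{equation}
Its two properties are proved in Appendix~\ref{a_V}.

\begin{proposition}\label{p_V}
There is $\varepsilon>0$, independent of the orbit and of the chosen fixed point, such that for all $k\ge0$:
\begin{itemize}
\item[\rm(i)] $V'+\varepsilon\big(\|r\|^2+\|\sigma\|^2+\|\Delta x\|^2+\|\Delta y\|^2+\|c'\|^2\big)\le V$;
\item[\rm(ii)] $V\ge\varepsilon\big(\|z\|^2+\|s\|^2\big)$.
\end{itemize}
\end{proposition}

\subsection{Convergence results}
We return to the original coordinates. Put $w_e^k=M_e(z_e^k-u_{e^-}^k)$ and $X^k=(u^k,w^k,s^{k+1})$, and define the squared residual
\[
\mathcal R_k=\|z^{k+1}-z^k\|^2+\|s^{k+1}-s^k\|^2+\dist^2(0,\cA X^k).
\]

\begin{theorem}\label{t_conv}
Suppose that \eqref{p} has a solution and that Assumption~\ref{as} holds. Then every orbit of \eqref{proto} has the following properties.
\begin{itemize}
\item[\rm(i)] $(z^k,s^k)\weak(z^\star,s^\star)\in\Fix\cT$.
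\item[\rm(ii)] There is a solution $u^\star$ of \eqref{p} such that $u_i^k\weak u^\star$ for every node $i$.
\item[\rm(iii)] $\sum_{k\ge0}\mathcal R_k\le\kappa\,\dist^2\big((z^0,s^0),\Fix\cT\big)$, with $\kappa$ independent of the orbit. In particular, $\min_{k\le K}\mathcal R_k=o(1/K)$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{p_enc}, $\Fix\cT\ne\varnothing$. Center $V$ at any $(\bar z,\bar s)\in\Fix\cT$. Proposition~\ref{p_V} shows that $V$ converges, that $(z^k,s^k)$ is bounded, and that $r$, $\sigma$, $\Delta x$, $\Delta y$ and $c$ are square summable. Since $u^k$ and $s^{k+1}$ are Lipschitz functions of the state, $X^k$ is bounded. For the same reason, the initial value of $V$ is at most a constant times $\|z^0-\bar z\|^2+\|s^0-\bar s\|^2$.

Comparing \eqref{proto} with \eqref{A}, we see that $\cA X^k$ contains the vector with components
\[
0,\quad \sum_{e\ni i}\big(C_eu^k_{e^+}-C_eu^k_{e^-}-M_er_e\big)+\sum_{j\in\cJ_i}L_j^*\sigma_j,\quad -r_e,\quad D_j^{-1}s_j^{k+1}-D_j^{-1}s_j^k-N_j\sigma_j .
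\]
Its norm is at most a constant times $\|r\|+\|\sigma\|$. Summing Proposition~\ref{p_V}(i) and minimizing over $(\bar z,\bar s)$ gives the bound in (iii). The rate follows because $\sum_{K/2\le k\le K}\mathcal R_k\to0$.

The graph of $\cA$ is sequentially closed in the weak-strong topology \cite[Proposition 20.38]{bc}. Hence every weak cluster point of $(X^k)$ is a zero of $\cA$. As $z_e^k=u_{e^-}^k+M_e^{-1}w_e^k$ and $\sigma\to0$, Proposition~\ref{p_enc} shows that every weak cluster point of $(z^k,s^k)$ is a fixed point. All terms in \eqref{V} after the first two tend to zero. Therefore
\[
\lim_{k\to\infty}\Big(\tfrac1\theta\|z^k-\bar z\|_M^2+\|s^k-\bar s\|_N^2\Big)
\]
exists for each $(\bar z,\bar s)\in\Fix\cT$, and Opial's lemma \cite[Lemma 2.47]{bc} gives (i). Every weak cluster point of $(X^k)$ is now the zero of $\cA$ that corresponds to $(z^\star,s^\star)$ under the bijection of Proposition~\ref{p_en c}. So $X^k$ converges weakly to this zero, and (ii) follows from Lemma~\ref{l_A}.
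\end{proof}

\begin{proposition}\label{p_sharp}
Let the spaces be finite-dimensional, $p=0$, $D_j^{-1}=0$ and $0<\theta\le2-4/\sqrt7$. Fix the tree, the assignment $i(j)$, the metrics and the $L_j$. Then \eqref{proto} converges from every initial state, for all subdifferentials $A_i$ and maximally monotone $B_j$ that make \eqref{p} solvable, if and only if
\[
(2-\theta)\sum_{e\ni i}M_e\succ\sum_{j\in\cJ_i}L_j^*N_j^{-1}L_j\qquad\text{for every odd node }i.
\]
\end{proposition}
\begin{proof}
Sufficiency is Theorem~\ref{t_conv} with $\omega=1$. Suppose the condition fails at $i$. Write $S=\sum_{e\ni i}M_e$ and $H=\sum_{j\in\cJ_i}L_j^*N_j^{-1}L_j$. Take $A_i=0$, and take $\mathcal N_{\{0\}}$ for the operators at all other nodes and for all $B_j$. Then $0$ solves \eqref{p}, and \eqref{proto} gives
\[
Su_i^k=-\sum_{e\ni i}M_ez_e^k-\sum_{j\in\cJ_i}L_j^*s_j^k,\qquad u_i^{k+1}=\big((1-\theta)I-S^{-1}H\big)u_i^k .
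\]
The last matrix has a real eigenvalue at most $-1$. Choose $z^0$ so that $u_i^0$ is a corresponding eigenvector. Then $z_e^{k+1}-z_e^k=\theta u_i^k$ does not tend to zero for $e\ni i$.
\end{proof}

\begin{corollary}\label{c_lift}
Let $n\ge2$, $m\ge1$ and $\ell>0$. The least $d$ for which a fully frugal splitting with $(d,m)$-fold lifting solves a given class of instances is
\begin{itemize}
\item[\rm(i)] $n-1$ for the subdifferential instances, and also for the instances with $\omega$-angle-bounded $A_i$, for any fixed $\omega\ge1$;
\item[\rm(ii)] $n$ for the class of all instances.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Lemma~\ref{l_nf}, Fact~\ref{f_angle}, Proposition~\ref{p_enc} and Theorem~\ref{t_conv} with scalar metrics. In (ii), Lemma~\ref{l_nf} and Theorem~\ref{t_imp} give $d\ge n$. For the upper bound, regard $A_1,\ldots,A_{n-1}$ as further dual blocks composed with the identity. The iteration
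\[
u^+=(I+\tau A_0)^{-1}\Big(u-\tau\sum_jL_j^*s_j\Big),\qquad s_j^+=(I+\tau B_j^{-1})^{-1}\big(s_j+\tau L_j(2u^+-u)\big),
\]
taken over all blocks, is fully frugal and has $(n,m)$-fold lifting. Its fixed points are the primal-dual solutions, and it converges on solvable instances when $\tau^2(n-1+m\ell^2)<1$ \cite{condat,vu}.
\end{proof}

\section{Applications}
\subsection{The two-node scheme}
Let $n=2$, $m=p=1$ and $D^{-1}=0$, with $M=\tau^{-1}I$ and $N=\gamma^{-1}I$. Write $J_A=(I+A)^{-1}$. For the inclusion $0\in A_0u+A_1u+L^*BLu+Cu$, scheme \eqref{proto} becomes
\begin{equation}\label{two}
\left\lfloor
\begin{aligned}
u_0^k&=J_{\tau A_0}z^k,\\
u_1^k&=J_{\tau A_1}\big(2u_0^k-z^k-\tau Cu_0^k-\tau L^*s^k\big),\\
s^{k+1}&=J_{\gamma B^{-1}}\big(s^k+\gamma Lu_1^k\big),\\
z^{k+1}&=z^k+\theta(u_1^k-u_0^k).
\end{aligned}\right.
\end{equation}
It stores one primal and one dual vector. If $A_0$ and $A_1$ are subdifferentials, Assumption~\ref{as} reads
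\[
0<\theta\le2-\frac4{\sqrt7},\qquad \frac{\tau}{2\beta}+\tau\gamma\|L\|^2<2-\theta .
\]
For $L=0$ the primal part is the Davis--Yin method \cite{dy}. For $A_0=C=0$ the scheme is the algorithm of \cite{cy} with parameter $\psi=1/(1-\theta)$.

\begin{remark}\label{r_theta}
Under-relaxation is needed in \eqref{two}. Take $\cH=\cK=\CC\cong\R^2$, $A_0=A_1=C=0$, $\tau=\gamma=1$ and $L=\sqrt\epsilon$, and let $B^{-1}$ be multiplication by $\ii$. The eigenvalues $1+\xi$ of the iteration satisfy $(1+\ii)\xi^2+(\ii+\epsilon)\xi+\theta\epsilon=0$. One root is $\xi=\ii\theta\epsilon+\big((1-\ii)\theta^2-\theta\big)\epsilon^2+O(\epsilon^3)$, for which
\[
|1+\xi|^2=1+\theta(3\theta-2)\epsilon^2+O(\epsilon^3).
\]
Thus for $\theta>2/3$ the scheme can diverge with arbitrarily small $L$.
\end{remark}

\subsection{Convex minimization problem}
Consider
\[
\min_{u\in\cH}\ \sum_{i=0}^{n-1}f_i(u)+\sum_{j=1}^m(g_j\,\square\,d_j)(L_ju)+\sum_{l=1}^ph_l(u),
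\]
where $\square$ now denotes infimal convolution. All functions are proper, convex and lower semicontinuous, $d_j$ is $\nu_j$-strongly convex, and $\nabla h_l$ is $\beta_l^{-1}$-Lipschitz. The associated inclusion is \eqref{p} with $A_i=\partial f_i$, $B_j=\partial g_j$, $D_j^{-1}=\nabla d_j^*$ and $C_l=\nabla h_l$. We assume that this inclusion has a solution. By Fact~\ref{f_angle}, Theorem~\ref{t_conv} applies with $\omega=1$. The operator $\cA$ is the saddle operator of
\begin{align*}
\cL(u,w,s)={}&\sum_if_i(u_i)+\sum_e\Big(\ip{w_e}{u_{e^+}-u_{e^-}}+\sum_{l\in\cP_e}h_l(u_{e^+})\Big)\\
&+\sum_j\Big(\ip{s_j}{L_ju_{i(j)}}-g_j^*(s_j)-d_j^*(s_j)\Big).
\end{align*}

\begin{proposition}\label{p_gap}
Let Assumption~\ref{as} hold with $\omega=1$, and put $(\bar u^K,\bar w^K,\bar s^K)=\frac1K\sum_{k=0}^{K-1}X^k$. There is a constant $\kappa$, depending on the orbit, such that
\[
\cL(\bar u^K,\hat w,\hat s)-\cL(\hat u,\bar w^K,\bar s^K)\le\frac{\kappa\,(1+\|\hat X\|)}{K}
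\]
for every $K\ge1$ and every $\hat X=(\hat u,\hat w,\hat s)$ at which all $f_i$ and $g_j^*$ are finite. Hence the primal-dual gap restricted to a bounded set is $O(1/K)$.
\end{proposition}

The proof is in Appendix~\ref{a_gap}. As in the analysis of Dai and Yan \cite{daiyan} for three-function methods, it sums quadratic error terms by means of the Lyapunov decrease, so the step sizes need not be reduced.

\section{Further discussions}
For general monotone operators, Theorem~\ref{t_imp} shows that the repeated linear-operator call in \cite{abt,dptt,xz} cannot be removed at minimal lifting within the model of Definition~\ref{d_model}. For convex minimization, Theorem~\ref{t_conv} removes it on every tree.

Three questions remain. We do not know the exact convergence region for relaxation parameters between $2-4/\sqrt7$ and the bound $2/3$ of Remark~\ref{r_theta}. We do not know whether the last iterate of \eqref{proto} satisfies $\mathcal R_k=o(1/k)$. Finally, the factor $(4\omega-1)/3$ in \eqref{cond} is shown to be optimal only for $\omega=1$.

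\appendix
\section{Proof of Lemma \ref{l_nf}}\label{a_nf}
Every vector of $\cH$ in a run is a fixed linear form in $z$, $x$ and $h:=L^*y$. Every vector of $\cK$ is a fixed linear form in $s$, $v$ and $w:=Lq$. The argument of a call involves only the state and the results of earlier calls.

\emph{Step 1: fixed points.} Take the run at a fixed point. It does not change if the operators are replaced by other maximally monotone operators containing the same pairs $(x_i,a_i)$ and $(v,\sigma)$. Use the gradients $u\mapsto a_i+\epsilon_i(u-x_i)$, with $\epsilon_i\ge0$, and the constant operator $B\equiv\sigma$. The output must be a solution, so
\[
\sum_ia_i+L^*\sigma+\sum_i\epsilon_i(\hat u-x_i)=0\qquad\text{for all }\epsilon_i\ge0 .
\]
This gives the first and last relations of \eqref{kkt}. Taking $B=\mathcal N_{\{v\}}$ instead gives $L\hat u=v$.

\emph{Step 2: a test instance.} Take $\cH=\R^{n+1}$ with standard basis $e_1,\ldots,e_{n+1}$, and $\cK=\R^2$. Let $L$ be $\ell/2$ times the projection onto the first two coordinates. Put
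\[
u=e_1,\quad v=Lu,\quad \sigma=(0,1),\quad a_i=e_{i+2}\ (1\le i\le n-1),\quad a_0=-L^*\sigma-\sum_{i\ge1}a_i .
\]
Then $u,a_0,\ldots,a_{n-1}$ are linearly independent, and so are $v,\sigma$. Let $A_i=a_i+(\cdot-u)$ and $B=\sigma+(\cdot-v)$. The unique solution is $u$. The iteration is continuous and converges, so it has a fixed point. By \eqref{kkt}, the run there produces the pairs $(u,a_i)$ and $(v,\sigma)$.

Let $\varphi\perp y$ and $\psi\perp q$ be small nonzero vectors. The run is unchanged if $L$ is replaced by $L+\varphi\psi^\top$. By \eqref{kkt}, $\psi\perp u$ and $\varphi\perp\sigma$. Hence $u\in\R q$ and $\sigma\in\R y$. Multiply the arguments of $L$ and $L^*$ by suitable nonzero constants, and divide the results by the same constants. At this fixed point we then have
\begin{equation}\label{test}
q=u,\qquad y=\sigma,\qquad w=v,\qquad h=-\textstyle\sum_ia_i .
\end{equation}

\emph{Step 3: the primal forms.} Write the form defining $a$ as $a=Zz-Px-\iota h$, with $Z\in\R^{n\times d}$. Apply all linear functionals on $\cH$ to the run of Step~2. This produces a linear space $U$ of real triples $(z,x,h)$ on which
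\[
x=u\one,\qquad h=-\one^\top a,\qquad q=u,\qquad z^+=z .
\]
By linear independence, $(u,a)$ takes every value in $\R^{n+1}$ on $U$. The choice $u=0$, $a\perp\one$ shows that $\one^\perp\subseteq\ran Z$. Thus $d\ge n-1$.

Now let $d=n-1$. Then $Z$ is a bijection onto $\one^\perp$. Summing the components of $a=Zz-Px-\iota h$ on $U$ gives $\one^\top P\one=0$ and $\one^\top\iota=1$. The space $U$ has dimension at least $n+1$, and it lies in $\{(z,x,h):x\in\R\one\}$, which has dimension $n+1$. So the two spaces coincide. The forms $z^+-z$ and $q-x_0$ vanish on this space. Therefore $Z(z^+-z)=-Wx$ with $W\one=0$, and $q=\pi^\top x$ with $\one^\top\pi=1$.

If $Wx=0$, every state is fixed for the instance $\cH=\R$, $\cK=\{0\}$, $A_i=\mathcal N_{\{x_i\}}$. Then \eqref{kkt} gives $x\in\R\one$. Hence $\ker W=\R\one$, and $\ran W=\one^\perp$ by counting dimensions.

\emph{Step 4: the dual forms.} Apply all linear functionals on $\cK$ to the run of Step~2. By \eqref{test}, the resulting triples $(s,v,w)$ lie in the plane $\rho=w-v=0$. Since $(v,\sigma)$ takes every value in $\R^2$, they fill this plane, and $\sigma,v,\rho$ is a basis of the space of linear forms. The forms $y-\sigma$ and $s^+-s$ vanish on the plane. This proves \eqref{nf2}. If $\zeta=0$, then $s$ is constant along every orbit. That contradicts convergence from every initial state, because all fixed points of the test instance have $s=\gamma_1\sigma+\gamma_2v$.

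\emph{Step 5: the order of the calls.} Suppose $\pi=\iota$, and choose $i$ with $\pi_i=\iota_i\ne0$. Since $\iota_i\ne0$, the call of $L^*$ precedes the resolvent of $A_i$. Since $\pi_i\ne0$, that resolvent precedes the call of $L$. So $y$ does not involve $w$. Note also that if the resolvent of $B$ has parameter $\tau$, the coefficient of $v$ in $\sigma$ is $-1/\tau$.

If $y$ does not involve $v$, then $y=\sigma+\alpha\rho$ is a nonzero multiple of $s$. Hence $\gamma_1\ne0$ and $\gamma_2=0$. Also $\alpha\ne0$, because $\sigma$ involves $v$.

If $y$ involves $v$, then the resolvent of $B$ precedes both $L^*$ and $L$. So $y-\sigma=\alpha\rho$ does not involve $w$, which forces $\alpha=0$. The argument $v+\tau\sigma$ of that resolvent is a nonzero multiple of $s$, so $\gamma_2\ne0$.

In both cases $\gamma_2\ne\alpha\gamma_1$. \qed

\section{Proof of Theorem \ref{t_imp}}\label{a_imp}
We may assume $m=1$ and use Lemma~\ref{l_nf}. We work with complex spaces regarded as real ones. The Hermitian product $(\cdot\,|\,\cdot)$ is conjugate-linear in its first argument.

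Take $\cK=\CC$. For $\epsilon\in\R$, let $B_\epsilon$ have graph $\{(\ii\epsilon\sigma,\sigma):\sigma\in\CC\}$. This operator is maximally monotone, and its resolvents depend continuously on $\epsilon$. We shall choose a complex-linear $L$, and maximally monotone $A_i$ with complex-linear graphs, such that
\begin{equation}\label{skew}
(a\,|\,\tilde x)+(x\,|\,\tilde a)=0\qquad\text{for all }(x,a),(\tilde x,\tilde a)\in\gra A_i .
\end{equation}
Such an instance has the solution $0$. Its iteration is a complex matrix $T_\epsilon$, continuous in $\epsilon$.

\emph{Step 1: perturbing the eigenvalue $1$.} Suppose that, for some $\epsilon_0$, the solutions $(u,a,\sigma)$ of
\begin{equation}\label{hom}
a_i\in A_iu,\qquad Lu=\ii\epsilon_0\sigma,\qquad \textstyle\sum_ia_i+L^*\sigma=0
\end{equation}
form a complex line, spanned by a triple with $\sigma\ne0$. For this triple put
\[
\varphi=a+\pi L^*\sigma-(P^\top\one)u,\qquad \psi=a+\iota L^*\sigma+(P\one)u .
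\]
The $n$ components of each of $\varphi$ and $\psi$ add up to zero. Define a state by $Zz=\psi$ and $s=\gamma_1\sigma+\gamma_2Lu$. By \eqref{nf1} and \eqref{nf2}, the values $x_i=q=u$, $v=Lu$ and $y=\sigma$ satisfy every instruction at this state. By induction along the list they are the computed values, and the state is fixed. Conversely, \eqref{kkt}--\eqref{nf2} show that every fixed point comes from a solution of \eqref{hom} in this way. Thus $\ker(I-T_{\epsilon_0})$ is the line spanned by $(z,s)$.

Let $\epsilon\to\epsilon_0$ along any sequence. By continuity of the spectrum, $T_\epsilon$ has an eigenvalue $1+\xi$ with $\xi\to0$. A subsequence of unit eigenvectors converges to a nonzero fixed point of $T_{\epsilon_0}$. After multiplication by a constant, these eigenvectors $(\tilde z,\tilde s)$ converge to $(z,s)$. We mark the quantities in their runs with a tilde. Then $\tilde\sigma\to\sigma$, and
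\[
W\tilde x=-\xi Z\tilde z,\qquad \tilde\rho=\xi\tilde s/\zeta .
\]
Using \eqref{skew}, and then $\tilde v=L\tilde q-\tilde\rho$, $\tilde\sigma=\tilde y-\alpha\tilde\rho$ and $\sum_i\tilde a_i+L^*\tilde y=-\one^\top P\tilde x$, we obtain
\begin{align*}
\ii(\epsilon-\epsilon_0)(\sigma\,|\,\tilde\sigma)
&=(\sigma\,|\,\tilde v)+(Lu\,|\,\tilde\sigma)+\sum_i\big((a_i\,|\,\tilde x_i)+(u\,|\,\tilde a_i)\big)\\
&=(\varphi\,|\,\tilde x)-(\sigma+\alpha Lu\,|\,\tilde\rho).
\end{align*}
Let $W^\dagger$ be the pseudoinverse of $W$. As $W^\dagger W$ is the orthogonal projection onto $\one^\perp$, we have $(\varphi\,|\,\tilde x)=-\xi(\varphi\,|\,W^\dagger Z\tilde z)$. Hence
\[
\ii(\epsilon-\epsilon_0)\big(|\sigma|^2+o(1)\big)=-\xi\big(G+o(1)\big),
\]
where
\[
G=(\varphi\,|\,W^\dagger\psi)+\zeta^{-1}(\sigma+\alpha Lu\,|\,\gamma_1\sigma+\gamma_2Lu).
\]
If $\operatorname{Im}G\ne0$, it follows that
\[
\operatorname{Re}\xi=-(\epsilon-\epsilon_0)\Big(\frac{|\sigma|^2\operatorname{Im}G}{|G|^2}+o(1)\Big).
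\]
Approaching $\epsilon_0$ from the appropriate side gives $|1+\xi|>1$, and so an exponentially growing orbit. It remains to choose the data so that $\operatorname{Im}G\ne0$.

\emph{Step 2: the case $\pi\ne\iota$.} Put $\Gamma=(I-\pi\one^\top)^\top W^\dagger(I-\iota\one^\top)$. The right factor has kernel $\R\iota$ and range $\one^\perp$. The middle factor is a bijection of $\one^\perp$, and the left factor is injective on $\one^\perp$. Thus $\ker\Gamma=\R\iota$, and likewise $\ker\Gamma^\top=\R\pi$. These lines differ, so $\Gamma\ne\Gamma^\top$.

For small $\tau>0$, choose a basis $a_0,\ldots,a_{n-1}$ of $\cH=\CC^n$ with the positive definite Gram matrix $\tau I+\ii\tau^2(\Gamma-\Gamma^\top)$. Let $\gra A_i=a_i^\perp\times\CC a_i$. This is the normal cone of a subspace, and it satisfies \eqref{skew}. Define $L$ by $L^*\sigma=-\sigma\sum_ia_i$, so that $\|L\|=\sqrt{n\tau}\le\ell$. With $\epsilon_0=0$, the solutions of \eqref{hom} are the multiples of $(0,a,1)$. Moreover,
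\[
\operatorname{Im}G=\operatorname{Im}\sum_{i,i'}\Gamma_{ii'}(a_i\,|\,a_{i'})=\frac{\tau^2}2\sum_{i,i'}(\Gamma_{ii'}-\Gamma_{i'i})^2>0 .
\]

\emph{Step 3: the case $\pi=\iota$.} Take $\cH=\CC$, $Lu=\ell u$, $A_iu=\ii\pi_iu$ and $\epsilon_0=\ell^2$. The solutions of \eqref{hom} are the multiples of $(1,\ii\pi,-\ii/\ell)$. The vectors $\varphi=-P^\top\one$ and $\psi=P\one$ are real. Therefore $\operatorname{Im}G=(\gamma_2-\alpha\gamma_1)/\zeta$, which is nonzero by Lemma~\ref{l_nf}(iii). \qed

\section{Proof of Proposition \ref{p_V}}\label{a_V}
(i) Start from the second inequality in \eqref{odd}. Subtract the third inequality in \eqref{even}, and $3t/\theta$ times the second one. This gives $E_M+E_C+E_L\le0$, where
\begin{align*}
E_M&=\ip{v'}{r}_M+\ip{r'}{y}_M+\omega\ip{\Delta v+\Delta y}{\Delta r}_M-\tfrac{3t}\theta\ip{\Delta v}{\Delta x}_M,\\
E_C&=\ip{c'}{y}+\omega\ip{\Delta c}{\Delta y},\\
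E_L&=\ip{s'}{Ly}+\omega\ip{\sigma}{L\Delta y}.
\end{align*}
Put $\bar r=(r+r')/2$. For a real quadratic form $Q$ and an operator $R\succeq0$, let $Q[R]$ be the value of $Q$ at $(\rho,\delta,\alpha)=(\bar r,\Delta r,\Delta x)$, with products replaced by $R$-inner products. If $Q$ is positive semidefinite, it is a sum of squares, so $Q[R]\ge0$.

\emph{The edge terms.} In this paragraph all inner products and norms are taken in $M$. From $v'=z'-x'$, $y=x+r$ and $\Delta z=\theta r$ we get
\begin{align*}
\ip{v'}{r}+\ip{r'}{y}&=\Delta\Big(\tfrac1{2\theta}\|z\|^2+\ip{x}{r}\Big)+\tfrac\theta2\|r\|^2+\ip{r}{r'}-2\ip{\bar r}{\Delta x},\\
\tfrac\theta2\|r\|^2+\ip{r}{r'}&=(2-t)\|\bar r\|^2-\tfrac t4\|\Delta r\|^2-\tfrac\theta4\Delta\big(\|r\|^2\big).
\end{align*}
From $\Delta v=\theta r-\Delta x$ and $r=\bar r-\frac12\Delta r$ we get
\begin{align*}
\ip{\Delta v+\Delta y}{\Delta r}&=\tfrac\theta2\Delta\big(\|r\|^2\big)+t\|\Delta r\|^2,\\
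-\tfrac{3t}\theta\ip{\Delta v}{\Delta x}&=\tfrac{3t}\theta\|\Delta x\|^2-3t\ip{\bar r}{\Delta x}+\tfrac{3t}2\ip{\Delta r}{\Delta x}.
\end{align*}
Together these identities give
\begin{equation}\label{EM}
E_M=\Delta\Big(\tfrac1{2\theta}\|z\|_M^2+\ip{x}{r}_M+\tfrac{(2\omega-1)\theta}4\|r\|_M^2\Big)+Q_0[M]+(\omega-1)t\|\Delta r\|_M^2 .
\end{equation}

\emph{The cocoercive terms.} Put $\hat c=c'+\Delta c$. Expanding both sides verifies
\begin{align*}
\ip{c'}{y}+\ip{\Delta c}{\Delta y}&=\ip{c'}{x'}+2\ip{\Delta c}{\Delta x}+\ip{\hat c}{r'-\Delta x}-\Delta\ip{c}{r},\\
\|c'\|_\beta^2+2\|\Delta c\|_\beta^2&=\|\hat c\|_\beta^2-\Delta\big(\|c\|_\beta^2\big).
\end{align*}
By \eqref{coco} and $\Lambda=4tR_1\preceq4tM$, we also have
\[
\ip{\Delta c}{\Delta y}\ge\|\Delta c\|_\beta^2+\ip{\Delta c}{\Delta r}\ge-\tfrac14\|\Delta r\|_\Lambda^2\ge-t\|\Delta r\|_M^2 .
\]
Use this bound for the part $(\omega-1)\ip{\Delta c}{\Delta y}$ of $E_C$. For the rest, use the two identities with \eqref{coco} and complete the square:
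\begin{equation}\label{EC}
\begin{aligned}
E_C\ge{}&-\Delta\big(\|c\|_\beta^2+\ip{c}{r}\big)+\big\|\hat c+\tfrac12\Lambda(r'-\Delta x)\big\|_\beta^2\\
&-t\|r'-\Delta x\|_{R_1}^2-(\omega-1)t\|\Delta r\|_M^2 .
\end{aligned}
\end{equation}

\emph{The dual terms.} Put $\hat\sigma=\omega\sigma-\mu\sigma'$ and $\chi=4\omega-1$. Then
\[
E_L=\ip{s'}{Ly}+\mu\ip{\sigma'}{L\Delta y}+\ip{\hat\sigma}{L\Delta y}.
\]
Since $\mu=\omega-\frac12$, comparison of coefficients gives
\[
\tfrac12\|\sigma\|_{\hN}^2+\tfrac\mu2\|\Delta\sigma\|_{\hN}^2=\tfrac2\chi\|\hat\sigma\|_{\hN}^2+\tfrac\mu{2\chi}\|\sigma+\sigma'\|_{\hN}^2 .
\]
Apply \eqref{dual} and complete the square in $\hat\sigma$. This leaves the term $-\frac\chi8\|L\Delta y\|^2_{\hN^{-1}}$, which we bound by \eqref{Lbound}:
\begin{equation}\label{EL}
\begin{aligned}
E_L\ge{}&\Delta\Big(\tfrac12\|s\|_N^2+\tfrac\mu2\|\sigma\|_N^2\Big)+\tfrac\mu{2\chi}\|\sigma+\sigma'\|_{\hN}^2\\
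&+\tfrac2\chi\big\|\hat\sigma+\tfrac\chi4\hN^{-1}L\Delta y\big\|_{\hN}^2-\tfrac{3t}4\|\Delta y\|_{R_2}^2 .
\end{aligned}
\end{equation}

\emph{Summation.} Add \eqref{EM}, \eqref{EC} and \eqref{EL}. The terms with the factor $\omega-1$ cancel. Since $M=R_0+R_1+R_2$, $r'=\bar r+\frac12\Delta r$ and $\Delta y=\Delta x+\Delta r$,
\[
Q_0[M]-t\|r'-\Delta x\|_{R_1}^2-\tfrac{3t}4\|\Delta y\|_{R_2}^2=Q_0[R_0]+Q_1[R_1]+Q_2[R_2].
\]
We have $2\ip{\bar r}{\Delta r}_R=\Delta(\|r\|_R^2)$ and $R_0\succ0$. By Lemma~\ref{l_forms}, the last sum is therefore at least
\[
\Delta\big(\lambda_0\|r\|_{R_0}^2+\lambda_1\|r\|_{R_1}^2\big)+\varepsilon_0\big(\|\bar r\|^2+\|\Delta r\|^2+\|\Delta x\|^2\big)
\]
for some $\varepsilon_0>0$. The differences add up to $\Delta V$, and so
\begin{align*}
V-V'\ge{}&\varepsilon_0\big(\|\bar r\|^2+\|\Delta r\|^2+\|\Delta x\|^2\big)+\big\|\hat c+\tfrac12\Lambda(r'-\Delta x)\big\|_\beta^2\\
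&+\tfrac\mu{2\chi}\|\sigma+\sigma'\|_{\hN}^2+\tfrac2\chi\big\|\hat\sigma+\tfrac\chi4\hN^{-1}L\Delta y\big\|_{\hN}^2 .
\end{align*}
Up to constant factors, the first term bounds the squared norms of $r$, $r'$, $\Delta x$ and $\Delta y$. The right side then also bounds those of $\hat c$, $\hat\sigma$ and $\sigma+\sigma'$. Finally, $(\omega+\mu)\sigma=\hat\sigma+\mu(\sigma+\sigma')$, and $c'=\hat c-\Delta c$ with $\|\Delta c_e\|\le\beta_e^{-1}\|\Delta x_e\|$. This proves (i).

(ii) By the first inequalities in \eqref{coco} and \eqref{odd},
\[
-\|c\|_\beta^2-\ip{c}{r}\ge-\ip{c}{y}\ge\ip{v+r}{y}_M+\ip{s}{Ly}.
\]
By \eqref{even}, $\|z\|_M^2\ge\|x\|_M^2+\|v\|_M^2$. By Lemma~\ref{l_forms}, $\Xi\succeq-(\frac12-\theta)R_1$. Also $\ip{x+y}{r}_M=\|y\|_M^2-\|x\|_M^2$. Put $b=\frac1{2\theta}-1>0$. Substituting these relations in \eqref{V} and completing two squares gives
\begin{align*}
V\ge{}&\tfrac1{2\theta}\|v+\theta y\|_M^2+\tfrac12\|s+N^{-1}Ly\|_N^2+b\|x\|_M^2+t\|y\|_M^2\\
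&-\big(\tfrac12-\theta\big)\|y-x\|_{R_1}^2-\tfrac12\|Ly\|_{N^{-1}}^2 .
\end{align*}
Since $N\succeq\hN$ and $\omega\ge1$, \eqref{Lbound} gives $\frac12\|Ly\|_{N^{-1}}^2\le t\|y\|_{R_2}^2$. Since $b^{-1}+t^{-1}\le\frac{2\theta}{1-2\theta}+2\le(\frac12-\theta)^{-1}$, the Cauchy--Schwarz inequality gives
\[
\big(\tfrac12-\theta\big)\|y-x\|_{R_1}^2\le b\|x\|_{R_1}^2+t\|y\|_{R_1}^2 .
\]
Consequently
\[
V\ge\tfrac1{2\theta}\|v+\theta y\|_M^2+\tfrac12\|s+N^{-1}Ly\|_N^2+b\|x\|_{R_0}^2+t\|y\|_{R_0}^2 .
\]
Up to a constant factor, the right side bounds the squared norms of $x$ and $y$, hence those of $v$, $s$ and $z=x+v$. \qed

\section{Proof of Proposition \ref{p_gap}}\label{a_gap}
We use the notation and the translation of Section~\ref{s_basic}. The translation shifts the variables and subtracts an affine minorant from each of $f_i$, $h_l$, $g_j^*$ and $d_j^*$. The linear terms cancel by the optimality conditions, so $\cL$ changes only by a constant. We may thus assume $f_i\ge f_i(0)=0$. By Proposition~\ref{p_V}, all iterates are bounded, and $r,\sigma,c,\Delta x,\Delta y,\Delta v$ are square summable.

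Let $G_k=\cL(u^k,\hat w,\hat s)-\cL(\hat u,w^k,s^{k+1})$ and $\hat y=(\hat u_{e^+})_e$. A convex function $h$ with $\beta^{-1}$-Lipschitz gradient satisfies
\[
h(\xi_1)-h(\xi_2)\le\ip{\nabla h(\xi_0)}{\xi_1-\xi_2}+\tfrac1{2\beta}\|\xi_1-\xi_0\|^2 .
\]
Use this for $h_l$ and $d_j^*$, and use the subgradients of $f_i$ and $g_j^*$ supplied by \eqref{proto}. The result is
\begin{align*}
\cL(X^k)-\cL(\hat u,w^k,s^{k+1})&\le\ip{L^*\sigma-Mr}{y-\hat y}+\tfrac12\|r\|_\Lambda^2,\\
\cL(u^k,\hat w,\hat s)-\cL(X^k)&\le\ip{\hat w-Mv}{r}-\ip{\sigma}{s'-\hat s}_N+\sum_j\tfrac1{2\nu_j}\|\sigma_j\|^2 .
\end{align*}
Since $y+v=z+r$, adding these gives, for a constant $\kappa_0$,
\begin{equation}\label{G}
\begin{aligned}
G_k\le{}&-\Delta\Big(\tfrac1{2\theta}\|z\|_M^2+\tfrac12\|s\|_N^2\Big)+\ip{r}{M\hat y+\hat w}+\ip{\sigma}{N\hat s-L\hat y}\\
&+\kappa_0\big(\|r\|^2+\|\sigma\|^2\big)+\ip{\sigma}{Ly}.
\end{aligned}
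\end{equation}
The partial sums of $r=\Delta z/\theta$ and of $\sigma=\Delta s$ are bounded. So the partial sums of all terms in \eqref{G} except the last are at most a constant times $1+\|\hat X\|$.

For the last term, put $F=\sum_if_i(u_i^k)$. The subgradient inequalities give $0\le F\le\ip{v}{x}_M-\ip{q}{y}$, so $F$ is bounded. They also give
\[
\Delta F\ge\ip{v}{\Delta x}_M-\ip{q}{\Delta y}=-\ip{v}{\Delta r}_M-\ip{Mr+c}{\Delta y}-\ip{s}{L\Delta y}.
\]
Combine this with the identities
\[
\ip{\sigma}{Ly}=\Delta\ip{s}{Ly}-\ip{s}{L\Delta y}-\ip{\sigma}{L\Delta y},\qquad
\ip{v}{\Delta r}_M=\Delta\ip{v}{r}_M-\ip{\Delta v}{r'}_M
\]
to obtain
\[
\ip{\sigma}{Ly}\le\Delta\big(\ip{s}{Ly}+F+\ip{v}{r}_M\big)+\ip{Mr+c}{\Delta y}-\ip{\Delta v}{r'}_M-\ip{\sigma}{L\Delta y}.
\]
The first term on the right is the difference of a bounded sequence. Each of the others is a product of two square summable sequences. Hence $\sum_{k<K}G_k\le\kappa(1+\|\hat X\|)$ for all $K$. Divide by $K$ and use that $\cL$ is convex in $u$ and concave in $(w,s)$. \qed

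\end{document}
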